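# Grid cell emergence via norm minimization: hexagons are globally optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Neurons with nonnegative firing rates, trained on a center–surround code for position in the plane, tend to become hexagonal grid cells. The standard account (Dordek et al., 2016; Sorscher et al., 2019) leads to a variational problem: which nonnegative function puts the largest share of its power on a circle of frequencies? Hexagons have been supported by simulations, by comparisons among a few lattices, and by a cubic approximation of the constraint. We prove that the rectified hexagonal wave is the global optimum, uniquely up to symmetry, among all periodic and quasiperiodic patterns. The optimal share is $0.644\ldots$. It follows that every neuron of a minimum-norm ReLU network reconstructing such a code is a grid cell. Our proof adapts the certificate method that Morwani et al. (2023) developed for algebraic tasks.

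## 1 Introduction

Grid cells fire at the vertices of a hexagonal lattice (Hafting et al., 2005). Periodic units also appear in networks trained to navigate (Cueva & Wei, 2018; Banino et al., 2018). Translation invariance accounts for the periodicity, since it makes plane waves the principal components of the input. It does not account for the hexagons, because all combinations of waves of the preferred wavelength explain the same variance.

**The observation of Dordek et al.** Dordek et al. (2016) found that principal component analysis of center–surround place cells yields square patterns, and that adding a nonnegativity constraint makes them hexagonal. For an unbounded arena and an input tuned to one wavelength, their problem takes the form

$$
\text{maximize}\quad \mathcal E(f)=\frac{\sum_{|k|=1}|\hat f(k)|^2}{\mathbb E f^2}\qquad\text{over } f:\mathbb R^2\to[0,\infty), \tag{1}
$$

where $\mathbb E$ is the spatial mean. Is the hexagonal pattern the solution of (1)? A competitor may use any number of wave directions, with any amplitudes, phases and additive relations. Superlattices and quasicrystals are among the possibilities. To our knowledge they have not been ruled out.

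**Our Contributions.**

- We solve (1) and determine all maximizers.
- We prove a sharp and stable inequality for the positive part of a sum of plane waves. It gives the best constant for the $L^2$ asymmetry of Laplace eigenfunctions on flat two-dimensional tori.
- We characterize the neurons of every minimum-norm one-hidden-layer ReLU network that reconstructs a single-wavelength place code.

**Informal Theorem.** *A nonnegative pattern has at most a fraction $\lambda^*\approx0.6445$ of its power in spectral lines of one wavelength. Up to scaling, rotation and translation, the only pattern that attains this is*
$$\max\{0,\ \cos(k_1\cdot x)+\cos(k_2\cdot x)+\cos(k_3\cdot x)\},$$
*where $k_1,k_2,k_3$ have equal length and are $120^\circ$ apart.*

For comparison, rectified stripes and squares attain $1/2$.

The closest earlier analyses are those of Dordek et al. (2016) and Sorscher et al. (2019; 2023). The former compares one-dimensional, square and hexagonal lattices. The latter treats nonnegativity perturbatively, as a cubic term that favors three wave vectors summing to zero. The constraint in (1) is invariant under scaling, however, so no small parameter makes the cubic term dominant.

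Our method comes from Morwani et al. (2023), who study quadratic networks on finite groups and parities. They bound the objective by a surrogate that is exact at the conjectured optimum, and solve a single-neuron problem by showing that a cubic Fourier form concentrates on one frequency. They then combine optimal neurons into a network. We follow this plan. The new difficulty is that the ReLU objective involves resonances of every order.

**Paper organization:** Section 2 fixes notation and Section 3 develops the certificate. Section 4 treats a single neuron and Section 5 treats networks. Section 6 discusses the scope of the results. Full proofs are in the Appendix.

## 2 Preliminaries

We write $\mathbb Ef$ for the limit of the average of $f$ over $[-L,L]^2$ as $L\to\infty$. Set $\|f\|^2=\mathbb Ef^2$, $\hat f(k)=\mathbb E[fe^{-ik\cdot x}]$ and $y_\pm=\max(\pm y,0)$. Functions at distance zero are identified.

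A *pattern* is a measurable $f\ge0$ such that $\mathbb Ef^2$ exists in $(0,\infty)$ and $\hat f(k)$ exists whenever $|k|=1$. All nonzero, nonnegative periodic or almost periodic functions of finite mean square are patterns.

A *wave* is a real trigonometric polynomial on $\mathbb R^2$ whose frequencies are unit vectors. Continuous functions of waves are almost periodic, so their means exist.

The unit circle is partitioned into *hexagons* $\{\pm k_1,\pm k_2,\pm k_3\}$ with $k_1+k_2+k_3=0$. A wave therefore splits into orthogonal components, one for each hexagon:
$$
g=\sum_jg_j,\qquad g_j=\sum_{i=1}^3\operatorname{Re}\big(z_{ji}e^{\mathrm ik_{ji}\cdot x}\big),\qquad e_j:=\|g_j\|^2=\tfrac12\sum_i|z_{ji}|^2 .
$$

For a given hexagon, put $\theta_i=k_i\cdot x$ and
$$H=\cos\theta_1+\cos\theta_2+\cos\theta_3\in[-\tfrac32,3].$$
A *grid* is a wave $A\,H(\cdot-x_0)$ with $A\ge0$, for any hexagon and any $x_0$. Let $\mathcal H$ be the set of grids, and define
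$$\lambda^*=\mathbb EH_+^2/\mathbb EH^2 .$$
Appendix B shows that $\lambda^*>0.644$.

Finally, $\mathcal S$ denotes the functions on $[-\frac32,3]$ that are continuous and convex on $[-\frac32,0]$, and affine on each of
$$[-\tfrac32,-1],\quad[-1,-\tfrac12],\quad[-\tfrac12,0],\quad(0,1],\quad(1,3].$$

## 3 Theoretical Approach

Both applications reduce to the inequality $\|g_+\|^2\le\lambda^*\|g\|^2$ for waves $g$. The lemmas of this section are proved in Appendix C.

### 3.1 Concentration on one hexagon

The first lemma is the planar counterpart of the single-frequency argument of Morwani et al. Its fourth-moment part rests on an observation of Zygmund (1974).

**Lemma 1.** *If $g$ is a wave with $\|g\|=1$ and $\mu=\mathbb Eg^3$, then $|\mu|\le\sqrt{2/3}$ and $\mathbb Eg^4\le3-\frac34\mu^2$.*

Given a wave $g$, choose a nearest grid and translate so that
$$
g=AH+\delta,\qquad A\ge0,\qquad \mathbb E[H\delta]=0,\qquad\|\delta\|=\operatorname{dist}(g,\mathcal H). \tag{2}
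$$
A nearest grid exists because only finitely many hexagons occur in $g$, and translations of a grid range over a compact torus.

**Lemma 2.** *In (2), $\mathbb Eg^3\le A\|g\|^2$ and $\mathbb E\delta^3\le A\|\delta\|^2$.*

Thus a strongly skewed wave has a substantial grid component.

### 3.2 A certificate adapted to the nearest grid

A quartic bound on $y_+^2$ cannot be exact on the whole range of $H$. Moments of higher order depend on arithmetic relations among the frequencies, which we cannot control. We therefore keep the degree in $\delta$ at four, and let the lower coefficients depend nonpolynomially on $H$.

**Lemma 3.** *In (2):*

- *$\mathbb E[\beta(H)\delta]=0$ for every bounded measurable $\beta$.*
- *$\mathbb E[\gamma(H)\delta^2]\le\mathbb E[\gamma(H)]\,\|\delta\|^2$ for every nondecreasing $\gamma\in\mathcal S$.*

Define the Taylor remainder $R(h,y)=(h+y)_+^2-h_+^2-2h_+y$. A *certificate at $A$* consists of bounded measurable functions $\alpha,\beta$, a nondecreasing $\gamma\in\mathcal S$, and constants $c\ge0.9d\ge0$, such that
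$$
R(At,y)\le\alpha(t)+\beta(t)y+\gamma(t)y^2+cy^3+dy^4\qquad\big(t\in[-\tfrac32,3],\ y\in\mathbb R\big). \tag{3}
$$
Its *value* is
$$
V=\mathbb E[(\alpha+\gamma)(H)]+(c-0.9d)\min\big(A,\sqrt{2/3}\big)+3.27d .
$$

**Lemma 4.** *If $\|\delta\|=1$ in (2) and there is a certificate at $A$ of value $V$, then*
$$\|g_+\|^2-\lambda^*\|g\|^2\le V-\lambda^*.$$

### 3.3 Blueprint for the proofs

1. When the third moment is small, a single quartic bound shows that $g$ is worse than a grid.
2. Otherwise Lemma 2 bounds $A$ from below, and we exhibit certificates of value less than $\lambda^*$ for all such $A$.
3. We combine translated grids into a network that attains the resulting bound. Equality then forces the neurons of every optimal network to be grids.

## 4 Single neurons (nonnegative PCA)

**Theorem 5.** *Let $\eta=3\cdot10^{-4}$. Every wave $g$ satisfies*
$$
\|g_+\|^2\le\lambda^*\|g\|^2-\eta\,\operatorname{dist}(g,\mathcal H)^2 .
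$$
*In particular, $\|g_+\|^2=\lambda^*\|g\|^2$ if and only if $g$ is a grid.*

*Proof outline.* Take $\|g\|=1$. If $\mathbb Eg^3\le0.39$, testing $g_-$ against $(g-\frac32)^2$ gives $\|g_+\|^2\le0.6437$. If $\mathbb Eg^3>0.39$, then $A>0.44\|\delta\|$. Explicit sums of two squares provide certificates of value below $0.643$ throughout this range. Appendix D gives the details. ∎

The constant $\eta$ does not depend on the number of frequencies or on their arrangement.

**Theorem 6.** *Every pattern satisfies $\mathcal E(f)\le\lambda^*$. Equality holds if and only if $f=h_+$ for a nonzero grid $h$.*

The proof is in Appendix E.

A nonconstant real Laplace eigenfunction $g$ on a flat two-dimensional torus becomes a wave after rescaling space. Theorem 5 therefore also gives
$$
\frac{\int g_+^2}{\int g_-^2}\le\frac{\lambda^*}{1-\lambda^*}\approx1.81
$$
for all such tori and all nonzero eigenvalues. Equality is attained on the equilateral torus.

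## 5 Minimum-norm ReLU networks

Let $K$ be a finite union of hexagons and let $n=|K|$. The place code $\varphi(x)\in\mathbb R^n$ lists $\sqrt2\cos(k\cdot x)$ and $\sqrt2\sin(k\cdot x)$ for each pair $\pm k\in K$. For $u\in\mathbb R^n$, the wave $g_u=u\cdot\varphi$ has $\|g_u\|=|u|$.

A network is a finite measure $\nu$ on neurons $(u,w)\in\mathbb R^n\times\mathbb R^n$. Finite width corresponds to finite support. Its output and its weight-decay cost are
$$
F_\nu(x)=\int w\,(u\cdot\varphi(x))_+\,d\nu,\qquad \operatorname{cost}(\nu)=\tfrac12\int\big(|u|^2+|w|^2\big)\,d\nu .
$$

**Theorem 7.** *The least cost of a network with $F_\nu=\varphi$ is $n/\lambda^*$. In every network that attains it:*

1. *almost every neuron has $u=w$ and $g_u\in\mathcal H$;*
2. *every hexagon of $K$ is used by a set of neurons of positive measure.*

*Moreover, at any width, if $\mathbb E|F_\nu-\varphi|^2\le\varepsilon^2n$ and $\operatorname{cost}(\nu)\le(1+\varepsilon)n/\lambda^*$, then*
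$$\int\operatorname{dist}(g_u,\mathcal H)^2\,d\nu\le4\varepsilon n/\eta.$$

*Proof outline.* The correlation $\mathbb E[\varphi\cdot F_\nu]$ is additive over neurons, and Theorem 5 identifies the neurons that maximize it per unit cost. Averaging these over translations cancels all higher harmonics and reproduces $\varphi$. See Appendix E. ∎

The task itself does not require hexagons. The identity $y=y_+-(-y)_+$ gives an exact solution made of stripes. Its cost is $2n$, against roughly $1.55n$ for grids.

## 6 Discussion

In the single-wavelength model, nonnegativity selects hexagons globally, with no assumption of periodicity and no expansion of the nonlinearity.

The results concern a frequency band of zero width in an unbounded arena, and (1) counts only discrete spectral lines. We do not treat diffuse spectra, bands of positive width, walls, or the dynamics of training. Nor do we address whether biological inputs are sharply tuned. Schaeffer et al. (2022) show that grid formation in trained networks is sensitive to the choice of place code. Extending Theorem 5 to thin annuli is a natural next step.

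# Appendix

**Appendix Organization:** Appendix A covers further related work. Appendix B estimates the distribution of $H$. Appendix C proves the lemmas of Section 3. Appendix D constructs the certificates and proves Theorem 5. Appendix E proves Theorems 6 and 7.

## A Further Related Work

**Hexagons.** Selection of resonant triples by a cubic term is classical in the theories of crystallization and convection (Alexander & McTague, 1978; Cross & Hohenberg, 1993). Other normative accounts of grid cells optimize different objectives, such as Fisher information among lattice codes (Mathis et al., 2015) or the separation of positions in a linearly updatable code (Dorrell et al., 2023).

**Feature emergence.** Tian (2025) and He et al. (2026) study how training produces representation-theoretic features on finite groups. Our question concerns which combination is selected within a single degenerate eigenspace.

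**Asymmetry of eigenfunctions.** Jakobson & Nadirashvili (2002) proved that $\|g_+\|_p/\|g_-\|_p$ is bounded on a compact manifold, uniformly in the eigenvalue. Martínez & Torres de Lizaur (2022) showed that eigenfunctions of the square two-torus have symmetric value distributions. Bounding an expectation by a polynomial majorant is the classical method of the moment problem (Karlin & Studden, 1966).

## B The distribution of $H$

The variable $3+2H$ is distributed as the squared length of a planar walk with three uniform unit steps. Borwein et al. (2012) prove that this length has density
$$
p_3(x)=\frac{2\sqrt3}{\pi}\,\frac{x}{3+x^2}\,\Phi\!\left(\frac{x^2(9-x^2)^2}{(3+x^2)^3}\right)\quad\text{on }[0,3],\qquad \Phi(z)=\sum_{j\ge0}\frac{(3j)!}{27^j\,j!^3}z^j .
$$
Put $\xi=3/(3+t)$ and $z=(1-\xi/2)(2\xi-1)^2$. The law of $H$ is then
$$
\frac{\sqrt3}{\pi}\,\frac{\Phi(z)}{3+t}\,dt=\frac{\sqrt3}{\pi}\,\Phi(z)\,\frac{|d\xi|}{\xi}.
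$$
On $-1\le t\le3$ the quantity $z$ decreases in $t$. It equals $0.784$, $\frac12$ and $\frac5{32}$ at $t=-\frac12$, $0$ and $1$.

The coefficients of $\Phi$ decrease, and begin $1,\frac29,\frac{10}{81},0.0853\ldots,0.0652\ldots$. Bounding all later ones by the last of these gives $\Phi(0.784)<1.41$ and
$$
1+\tfrac29z+\tfrac{10}{81}z^2\le\Phi(z)\le1+\tfrac29z+\tfrac15z^2\qquad(0\le z\le\tfrac12). \tag{4}
$$
Since $\mathbb EH^2=\frac32$,
$$
\lambda^*\ge\frac{6\sqrt3}{\pi}\int_{1/2}^1\frac{(1-\xi)^2}{\xi^3}\Big(1+\frac{2z}9\Big)d\xi=\frac{6\sqrt3}{\pi}\Big(\frac{41}9\ln2-\frac{80}{27}\Big)>0.644 .
$$

Let $P(t)=\mathbb E\mathbf 1_{H>t}$ and $G(t)=\mathbb E(H-t)_+$. The elementary integrals $\int_{1/2}^az^j\xi^{-m}d\xi$ have the following values.

| $a$ | $m$ | $j=0$ | $j=1$ | $j=2$ |
|---|---|---|---|---|
| 1 | 1 | 0.69315 | 0.10981 | 0.03273 |
| 1 | 2 | 1 | 0.13084 | 0.03668 |
| 3/4 | 1 | 0.40547 | 0.02005 | |
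| 3/4 | 2 | 0.66667 | 0.02957 | |

Use (4), together with $0\le z^2\le\frac5{32}z$ for $t\ge1$. This gives
$$
P(0)\in[0.3978,0.3993],\qquad G(0)\in[0.5160,0.5166],
$$
$$
P(1)\in[0.2259,0.2264],\qquad G(1)\in[0.2094,0.2098].
$$
The density is below $0.312$ on $[-\frac12,0]$, so
$$G(-\tfrac12)\le G(0)+\tfrac12P(0)+0.039\le0.7553.$$

Two further values are exact. First, $G(-\frac32)=\frac32$. Second,
$$1+H=4\cos\tfrac{\theta_1}2\cos\tfrac{\theta_2}2\cos\tfrac{\theta_1+\theta_2}2$$
is negative on the two triangles $|\theta_1+\theta_2|>\pi$ in $(-\pi,\pi)^2$. Each has area $\pi^2/2$, and $H$ has integral $-6$ over each. Hence $G(-1)=\frac34+3/\pi^2$.

**Lemma 8.** *Let $U\in\mathcal S$ equal $u_0+u_1t$ on $(0,1]$ and $u_2+u_3t$ on $(1,3]$. Suppose that $|U|\le1$ on $[-\frac32,0]$, and that the absolute jumps of $U$ and $U'$ at $-\frac12,0,1$ sum to at most $2$. Then $\mathbb EU(H)\le Q(U)+0.002$, where*
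$$
\begin{aligned}
Q(U)={}&0.1079\,U(-\tfrac32)+0.2931\,U(-1)+0.1223\,U(-\tfrac12)+0.078\,U(0)\\
&+0.1725\,u_0+0.0806\,u_1+0.2261\,u_2+0.4356\,u_3 .
\end{aligned}
$$

*Proof.* Expand $U$ in the constant function, the hinges $(t-s)_+$ for $s=-\frac32,-1,-\frac12,0,1$, and the steps $\mathbf 1_{t>0}$ and $\mathbf 1_{t>1}$. By convexity, the hinge at $-\frac12$ has a nonnegative coefficient.

In the resulting formula for $\mathbb EU(H)$, substitute
$$G(-\tfrac12)\to0.7545,\quad G(0)\to0.5162,\quad G(1)\to0.2095,\quad P(0)\to0.3986,\quad P(1)\to0.2261.$$
This lowers the value by at most $2\cdot0.0008$. Collecting terms gives $Q(U)$, up to a rounding error below $0.0002$. ∎

## C Proofs for the Theoretical Approach

We repeatedly use one geometric fact:

> $(*)$ A nonzero vector has at most one representation as an unordered sum of two unit vectors.

### C.1 Proof of Lemma 1

Three unit vectors sum to zero only if they are $120^\circ$ apart. Therefore
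$$
\mathbb Eg^3=\sum_j\mathbb Eg_j^3,\qquad \mathbb Eg_j^3=\tfrac32\operatorname{Re}(z_{j1}z_{j2}z_{j3}). \tag{5}
$$
By AM–GM, $|\mathbb Eg_j^3|\le\sqrt{2/3}\,e_j^{3/2}$. Since $\sum_je_j=1$, Cauchy–Schwarz gives $\mu^2\le\frac23\sum_je_j^2\le\frac23$.

By $(*)$, four unit vectors sum to zero only if they cancel in pairs. Counting the pairings,
$$
\mathbb Eg^4=3-\tfrac38\sum_{j,i}|z_{ji}|^4\le3-\tfrac12\sum_je_j^2\le3-\tfrac34\mu^2 .\qquad∎
$$

### C.2 Proof of Lemma 2

Translation changes the three phases of a grid by arbitrary angles with sum zero. Thus
$$
A=\max_j\ \max_{\psi_1+\psi_2+\psi_3=0}\ \tfrac13\sum_i\operatorname{Re}\big(z_{ji}e^{-\mathrm i\psi_i}\big). \tag{6}
$$

Write $z_{j1}z_{j2}z_{j3}=m^3e^{\mathrm i\psi}$ with $m\ge0$. If $\mathbb Eg_j^3>0$, we may take $|\psi|<\pi/2$. Leaving phase $\psi/3$ in each term of (6) gives $A\ge m\cos(\psi/3)\ge m\cos\psi$. Also $m^2\le\frac23e_j$. Hence $\mathbb Eg_j^3\le Ae_j$ for every $j$, which proves the first claim.

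The wave $\delta$ has the same components as $g$, except on the selected hexagon. There the maximum in (6) is attained at zero phases, so the three coefficients of $g$ have equal imaginary parts. Write them as $A+a_i+\mathrm ip$, with $\sum a_i=0$. The corresponding component of $\delta$ is
$$
\delta_0=\sum_ia_i\cos\theta_i-p\sum_i\sin\theta_i,\qquad \mathbb E\delta_0^3=\tfrac32a_1a_2a_3 . \tag{7}
$$

Comparison with the phases $(0,\pi,-\pi)$ and their permutations gives $a_i\le2A$. If $a_1a_2a_3>0$, we may assume $a_1>0>a_2,a_3$, and then $a_2a_3\le\frac16\sum a_i^2$. So in all cases
$$\mathbb E\delta_0^3\le\tfrac A2\sum a_i^2\le A\|\delta_0\|^2.$$
Summing over components with (5) proves the second claim. ∎

### C.3 Proof of Lemma 3

**The other hexagons.** Write $\delta=\delta_0+r$, and let $\Lambda$ be the lattice generated by the selected hexagon. A bounded function of $H$ is orthogonal to every frequency outside $\Lambda$. The only unit vectors of $\Lambda$ are those of the hexagon, so $\mathbb E[\beta(H)r]=0$.

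The nonzero vectors of $\Lambda$ of length at most $2$ have length $1$, $\sqrt3$ or $2$. Each is a sum of two vectors of the hexagon, and by $(*)$ it is not a sum of any other two unit vectors. Consequently
$$
\mathbb E[\gamma(H)\delta_0r]=0,\qquad \mathbb E[\gamma(H)r^2]=\mathbb E[\gamma(H)]\,\|r\|^2 .
$$

**The selected hexagon.** The function $H$ is invariant under permutations of the $\theta_i$ and under $\theta\mapsto-\theta$. With (7), this gives $\mathbb E[\beta(H)\delta_0]=0$ and
$$
\mathbb E[\gamma(H)\delta_0^2]=\tfrac12\Big(\sum a_i^2\Big)\mathbb E[\gamma(H)\omega_1]+\tfrac32p^2\,\mathbb E[\gamma(H)\omega_2],
$$
where
$$\omega_1=\sum\cos^2\theta_i-\tfrac13H^2\ge0,\qquad\omega_2=\tfrac23\Big(\sum\sin\theta_i\Big)^2\ge0.$$
The two prefactors sum to $\|\delta_0\|^2$. It remains to prove
$$
\mathbb E[\gamma(H)(1-\omega_l)]\ge0\qquad(l=1,2). \tag{8}
$$

Put $S=\sum_{i<j}\cos(\theta_i-\theta_j)$, $C=\sum_i\cos2\theta_i$ and $T=\frac12\sum_{i\ne j}\cos(2\theta_i-\theta_j)$. Then $H,S,C,T$ are eigenfunctions of $-\Delta$ with eigenvalues $1,3,4,7$. Product formulas give
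$$
H^2=\tfrac32+H+S+\tfrac12C,\qquad SH=H+C+T,
$$
$$
1-\omega_1=\tfrac13(H+S-C),\qquad1-\omega_2=\tfrac13(2H-2S+C).
$$
Applying $\Delta$ to the first two identities, and $\nabla$ to the first, yields
$$
|\nabla H|^2=\tfrac12(3+H-S-C),\qquad\nabla S\cdot\nabla H=\tfrac32(2H+C-SH),
$$
$$
\nabla C\cdot\nabla H=(4H-2)|\nabla H|^2-2\nabla S\cdot\nabla H .
$$

We have $1-\omega_l=-\Delta W_l$, where
$$W_1=\tfrac13\big(H+\tfrac S3-\tfrac C4\big),\qquad W_2=\tfrac13\big(2H-\tfrac{2S}3+\tfrac C4\big).$$
Substitute the three gradient formulas. Eliminate $C$, and then eliminate $S$ using $S=\frac23H^2-H-\omega_1=\frac12(H^2-3)+\frac34\omega_2$. The result is
$$
\nabla W_1\cdot\nabla H=\frac{(1+H)\big[(3-H)(3+2H)+21\omega_1\big]}{36},
$$
$$
\nabla W_2\cdot\nabla H=\frac{(3-H)(1+H)(9-H)}{24}+\frac{(17+9H)\,\omega_2}{16}.
$$
Both expressions are nonnegative where $H\ge-1$.

For smooth $\gamma$, integration by parts gives
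$$\mathbb E[\gamma(H)(1-\omega_l)]=\mathbb E[\gamma'(H)\nabla W_l\cdot\nabla H].$$
By approximation, (8) holds for every bounded nondecreasing $\gamma$ that is constant on $[-\frac32,-1]$.

Now let $\gamma\in\mathcal S$ be nondecreasing, with slope $s\ge0$ on $[-\frac32,-1]$. By convexity, $\gamma(t)+st_-$ is of the kind just treated. It therefore suffices to show $\mathbb E[H_-\omega_l]\ge\mathbb EH_-$. Appendix B gives $\mathbb EH_-=G(0)<0.517$.

For $l=2$, we have $\mathbb E[H_-\omega_2]\ge-\mathbb E[H\omega_2]=1$.

For $l=1$, the moments $\mathbb E[H^j\omega_1]$ for $j=1,2,3$ are $-\frac12,\frac34,-\frac38$. The last uses $\mathbb EH^3=\frac32$, $\mathbb EH^4=\frac{45}8$ and $\mathbb E[H^3S]=\mathbb E[H^3C]=\frac94$. Since $H_+\ge\frac4{81}H(H+\frac32)^2$,
$$
\mathbb E[H_-\omega_1]=\tfrac12+\mathbb E[H_+\omega_1]\ge\tfrac12+\tfrac1{27}>0.517 .\qquad∎
$$

### C.4 Proof of Lemma 4

Lemma 3 gives $\mathbb E[H_+\delta]=0$. Since $\|g\|^2=\|AH\|^2+1$,
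$$
\|g_+\|^2-\lambda^*\|g\|^2=\mathbb ER(AH,\delta)-\lambda^* .
$$
Let $s=\mathbb E\delta^3$. Lemmas 1 and 2 give $s\le\min(A,\sqrt{2/3})$ and
$$\mathbb E\delta^4\le3-\tfrac34s^2\le3.27-0.9s.$$
Set $t=H$ and $y=\delta$ in (3), take means, and apply Lemma 3. This gives $\mathbb ER(AH,\delta)\le V$. ∎

## D Proofs for single neurons (Theorem 5)

### D.1 Construction of the certificates

**Lemma 9.** *For every $A\ge0.44$ there is a certificate at $A$ of value less than $0.643$.*

*Proof.* Fix $(c,d)$. Call a pair of numbers $(\alpha,\gamma)$ *admissible at $h$* if, for some $\beta$,
$$R(h,y)\le\alpha+\beta y+\gamma y^2+cy^3+dy^4\qquad\text{for all }y.$$

For $0\le q<\sqrt d$ and real $b$, we have
$$
(h+y)_+^2\le\big(h+y+q(y-b)^2\big)^2+(d-q^2)(y^2-\tau y-1)^2,\qquad\tau=\frac{2q-4q^2b-c}{2(d-q^2)} .
$$
The right side has cubic coefficient $c$ and quartic coefficient $d$. So the following pair is admissible at $h$:
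$$
\begin{aligned}
\alpha&=(h+qb^2)^2-h_+^2+d-q^2,\\
\gamma&=(1-2qb)^2+2q(h+qb^2)+(d-q^2)(\tau^2-2).
\end{aligned} \tag{9}
$$
We also allow $q=\sqrt d$ when $c=2q-4q^2b$. The second square is then omitted.

We need two further properties.

- For $h\le0$, the function $R(h,y)=(h+y)_+^2$ is convex and nondecreasing in $h$. Admissible pairs may therefore be interpolated linearly, or reused at smaller $h$.
- For $h\ge0$ and fixed $(q,b)$, the pair (9) is affine in $h$.

The tables below list our parameters. The values of $c,d,q,b$ are exact. The last two columns are computed from (9) and rounded.

**Table I:** $c=0.1152$, $d=0.0256$.

| $h$ | $q$ | $b$ | $\gamma$ | $\alpha+\gamma$ |
|---|---|---|---|---|
| $-0.8$, reused below it | 0.16 | 2 | 0.0784 | 0.1040 |
| $-0.66$ | 0.16 | 2 | 0.1232 | 0.1236 |
| $-0.64$ | 0.16 | 2 | 0.1296 | 0.1296 |
| $-0.44$ | 0.16 | 2 | 0.1936 | 0.2336 |
| $-0.32$ | 0.14 | 1.9 | 0.2694 | 0.3098 |
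| $-0.22$ | 0.135 | 1.85 | 0.3146 | 0.3805 |
| $0$ | 0.115 | 1.67 | 0.4425 | 0.5577 |
| $At$, for $0<t\le1$ | 0.1 | 1.45 | $0.5265+0.2h$ | $0.5863+0.6205h$ |
| $At$, for $1<t\le3$ | 0.05 | 0.8 | $0.8092+0.1h$ | $0.8333+0.164h$ |

**Table II:** $c=0.08$, $d=0.04$.

| $h$ | $q$ | $b$ | $\gamma$ | $\alpha+\gamma$ |
|---|---|---|---|---|
| $-1$, reused below it | 0.2 | 2 | $-0.04$ | 0 |
| $-0.96$ | 0.2 | 2 | $-0.024$ | 0.0016 |
| $-0.64$ | 0.18 | 2 | 0.1062 | 0.1202 |
| $-0.5$ | 0.17 | 1.95 | 0.1681 | 0.2006 |
| $-0.32$ | 0.145 | 1.9 | 0.2559 | 0.3162 |
| $0$ | 0.115 | 1.7 | 0.4275 | 0.5647 |
| $At$, for $0<t\le1$ | 0.08 | 1.4 | $0.5746+0.16h$ | $0.6328+0.4736h$ |
| $At$, for $1<t\le3$ | 0 | 0 | 0.96 | 1 |

**Five certificates.** Use Table I at $A=0.44$ and $A=0.64$, and Table II at $A=0.64$ and $A=1$. In each case, read off the pairs at $h=At$ for $t=-\frac32,-1,-\frac12,0$, and interpolate linearly in $t$. For $t>0$, use the last two rows.

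For the fifth certificate, keep the one for $A=1$ on $t\le0$, and use the last row of Table II for all $t>0$. It satisfies (3) for every $A\ge1$. Indeed, $R(At,y)\le R(t,y)$ for $t\le0$, and the last row does not depend on $h$.

In all five cases the tables show that $\gamma$ is nondecreasing and lies in $\mathcal S$. They also show that $U=\alpha+\gamma$ satisfies the hypotheses of Lemma 8. The sum of jumps is largest for the fifth certificate, where it is below $1.5$.

Let $B=(c-0.9d)A+3.27d$ for the first four certificates. For the fifth, replace $A$ by $\sqrt{2/3}$ in this formula. Lemma 8 gives $V\le Q(U)+B+0.002$.

| Certificate | $Q(U)$ | $B$ | Sum |
|---|---|---|---|
| I, $A=0.44$ | 0.5148 | 0.1243 | 0.6391 |
| I, $A=0.64$ | 0.4979 | 0.1427 | 0.6406 |
| II, $A=0.64$ | 0.4778 | 0.1590 | 0.6368 |
| II, $A=1$ | 0.4420 | 0.1748 | 0.6168 |
| II, all $A\ge1$ | 0.4672 | 0.1667 | 0.6339 |

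Every sum is below $0.641$, so $V<0.643$.

**Intermediate amplitudes.** For $A\in[0.44,0.64]$, take the corresponding convex combination of the two certificates from Table I. It satisfies (3) by convexity for $t\le0$, and by affine dependence on $h$ for $t>0$. The conditions on $\gamma$ are preserved. The bound $\mathbb EU(H)+B$ is affine in $A$, so it stays below $0.643$. The same argument with Table II covers $[0.64,1]$. ∎

### D.2 Proof of Theorem 5

Assume $\|g\|=1$ and let $\mu=\mathbb Eg^3$.

**Case $\mu\le0.39$.** Let $N=(g-\frac32)^2\ge0$. Then
$$3-\mu=-\mathbb E[gN]\le\mathbb E[g_-N]\le\|g_-\|\,\|N\|.$$
By Lemma 1,
$$
\|g_-\|^2\ge\frac{(3-\mu)^2}{21.5625-6\mu-0.75\mu^2}\ge0.3563 .
$$
For the last step, clear the denominator. The difference is a quadratic in $\mu$ that decreases on $\mu\le0.39$ and exceeds $0.003$ at $0.39$. Hence $\|g_+\|^2\le0.6437<\lambda^*-\eta$. This suffices because $\operatorname{dist}(g,\mathcal H)\le1$.

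**Case $\mu>0.39$.** If $\delta=0$, the claim is the definition of $\lambda^*$. Otherwise Lemma 2 gives $A>0.39$, so
$$
\frac A{\|\delta\|}=\frac{A}{\sqrt{1-\frac32A^2}}>0.44 .
$$
Apply Lemmas 4 and 9 to $g/\|\delta\|$. This yields
$$\|g_+\|^2-\lambda^*\|g\|^2\le(0.643-\lambda^*)\|\delta\|^2\le-\eta\|\delta\|^2.\qquad∎$$

## E Proofs for patterns and networks

By symmetry, $\mathbb E[H_+\sin\theta_i]=0$ and $\mathbb E[H_+\cos\theta_i]=\frac13\mathbb EH_+^2$. So on the unit circle,
$$
\widehat{H_+}(k)=\lambda^*/2\ \text{ on the hexagon of }H,\qquad \widehat{H_+}(k)=0\ \text{ elsewhere}. \tag{10}
$$

### E.1 Proof of Theorem 6

Equation (10) gives $\mathcal E(H_+)=\lambda^*$.

Let $f$ be a pattern with $\|f\|=1$. For a finite symmetric set $K$ of unit vectors, put $g=\sum_{k\in K}\hat f(k)e^{ik\cdot x}$. Since $fg\le fg_+$, Cauchy–Schwarz and Theorem 5 give
$$
\|g\|^2=\mathbb E[fg]\le\|g_+\|\le\sqrt{\lambda^*}\,\|g\|. \tag{11}
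$$
Thus $\|g\|^2\le\lambda^*$. Taking the supremum over $K$ gives $\mathcal E(f)\le\lambda^*$.

Suppose equality holds. Choose increasing sets $K_m$ whose waves satisfy $\|g_m\|^2\to\lambda^*$. These waves form a Cauchy sequence. By (11) and Theorem 5,
$$
\eta\operatorname{dist}(g_m,\mathcal H)^2\le\lambda^*\|g_m\|^2-\|g_m\|^4\to0 .
$$
So their nearest grids also form a Cauchy sequence, with nonzero limiting norm. Grids on different hexagons are orthogonal, so the hexagon is eventually constant. Hence $g_m$ converges to a grid $h$.

This grid satisfies $\mathbb E[fh]=\|h\|^2=\lambda^*$ and $\|h_+\|=\lambda^*$. Pointwise,
$$
(f-h_+/\lambda^*)^2\le f^2-2fh/\lambda^*+(h_+/\lambda^*)^2 ,
$$
and the right side has mean zero. Therefore $f=h_+/\lambda^*$. ∎

### E.2 Proof of Theorem 7

**Single neurons.** For every $(u,w)$, Theorem 5 gives
$$
\begin{aligned}
\mathbb E[g_w(g_u)_+]&\le\mathbb E[(g_w)_+(g_u)_+]\le\tfrac12\big(\|(g_u)_+\|^2+\|(g_w)_+\|^2\big)\\
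&\le\tfrac{\lambda^*}2\big(|u|^2+|w|^2\big)-\tfrac\eta2\operatorname{dist}(g_u,\mathcal H)^2 .
\end{aligned} \tag{12}
$$
Integrate against a network of finite cost. The code $\varphi$ is bounded, so dominated convergence gives
$$
\mathbb E[\varphi\cdot F_\nu]\le\lambda^*\operatorname{cost}(\nu)-\tfrac\eta2\int\operatorname{dist}(g_u,\mathcal H)^2\,d\nu .
$$
If $F_\nu=\varphi$, the left side is $n$, so $\operatorname{cost}(\nu)\ge n/\lambda^*$. If $\mathbb E|F_\nu-\varphi|^2\le\varepsilon^2n$, the left side is at least $(1-\varepsilon)n$. This proves the last assertion of the theorem.

**Combining neurons.** Fix a hexagon of $K$. Let $\varphi^\circ$ agree with $\varphi$ on its six coordinates and vanish on the others. Take the neurons $u=w=\varphi^\circ(x_0)/\sqrt6$, with $x_0$ uniform on a period cell and total mass $6/\lambda^*$.

Then $|u|=1$ and $g_u(x)=2H(x-x_0)/\sqrt6$. By (10), the output of these neurons is
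$$
\frac2{\lambda^*}\,\mathbb E_{x_0}\big[\varphi^\circ(x_0)H_+(x-x_0)\big]=\varphi^\circ(x).
$$
Summing over the hexagons gives a network with output $\varphi$ and cost $n/\lambda^*$.

**All optimal networks.** In an optimal network, $\operatorname{dist}(g_u,\mathcal H)=0$ and every inequality in (12) is an equality, for almost every neuron. In particular $(g_u)_+=(g_w)_+$. A nonzero wave is analytic and positive on an open set, so $u=w$.

Each such neuron writes only to the coordinates of its own hexagon. Every coordinate of $\varphi$ must be produced, so every hexagon is used. ∎
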